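# A Short Analysis of the Copycat and StablePair Algorithms for Online Customer Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online customer selection, a supplier accepts or rejects customers as they arrive and afterwards serves the accepted ones at minimum cost. Elmachtoub and Levi (2016) proved constant competitive ratios for two algorithms, Copycat and StablePair, under four production cost structures. We give a short, self-contained proof that treats both algorithms at once. Both are 2-competitive for nondecreasing submodular production costs. Both are 3-competitive for economic lot sizing, joint replenishment and metric facility location under the original assumptions: a common per unit rejection cost and, in the inventory problems, time-invariant setup costs and a common linear holding cost. For Copycat on the last two problems, this improves the ratio from 4 to 3. The key observation is that the increments of the offline optimum pay both for the rejected customers and for a marginal cost of each accepted one.

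*Key words:* online optimization; customer selection; joint replenishment; facility location

## 1. Introduction

When production has economies of scale, whether a customer is worth serving depends on who else is served. A supplier who must answer requests on arrival therefore decides before the true cost of a request is known. Elmachtoub and Levi (2016), henceforth EL, modeled this situation as *online customer selection*. Each customer is irrevocably accepted or rejected, and the supplier pays the rejection costs plus the minimum cost of serving the accepted set.

EL proposed two algorithms. *Copycat* follows the decision of an offline optimum for the customers seen so far. *StablePair* accepts a customer who belongs to some group that is worth serving in full. Their main results are competitive ratios for both algorithms on submodular, economic lot sizing (ELS), joint replenishment (JR) and facility location (FL) problems. The JR bound is the most involved. This paper gives a simpler proof of all four results.

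### 1.1. Contributions

We prove the following ratios in the models of EL, which are restated in Section 2. In particular, ELS, JR and FL have a common per unit rejection cost. References to EL use the numbering of their March 2015 manuscript.

| Problem | Copycat in EL | StablePair in EL | Both algorithms, here |
|---|---|---|---|
| Submodular (EL Theorem 4) | 2 | 2 | 2 |
| ELS (EL Theorem 6) | 3 | 3 | 3 |
| JR (EL Theorem 9) | 4 | 3 | 3 |
| FL (EL Theorem 11) | 4 | 3 | 3 |

EL bound rejection costs twice, by an induction for Copycat and by a peeling argument for StablePair. They need the second, sharper bound because their JR and FL constructions charge some customers three times their rejection cost. That bound fails for Copycat, which is why its ratio is 4.

We replace both arguments by one telescoping sum (Lemma 1). The sum also pays the cost of serving each accepted customer from the order or facility that justified its acceptance. After this payment, every customer rejected by the offline optimum can be charged at the single rate of twice its rejection cost. One greedy packing then settles JR, with ELS as a special case. EL's separate ELS construction, their pruned lists of dates and their two-way classification of customers by these lists are no longer needed.

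The same lemmas give short proofs of EL's results on item-specific costs and on scaling (Sections 5.2 and 6.2). We do not revisit their lower bound, their implementations, or their extensions to soft capacities and online production.

### 1.2. Literature Review

The closest work is EL, and several ingredients below are theirs. These are the use of a maximal offline optimum (Lemma 2 is a form of their Lemmas 6, 7, 12 and 13), the doubling of optimal orders followed by a left-to-right addition of item orders, the triangle inequality for FL, the submodular exchange argument and the scaling device. What is new is the additional term in Lemma 1 and the uniform charging that it permits.

Lemma 1 strengthens EL's Lemma 1 and resembles the "be the leader" argument of Kalai and Vempala (2005). Packing disjoint groups and routing the other customers through them is familiar from Shmoys et al. (1997).

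Online customer selection is also treated in the thesis of Elmachtoub (2014). Elmachtoub and Levi (2015) obtain polylogarithmic ratios for a general class of selection problems from cost sharing mechanisms. Lee (2016) and van der Zon (2016) study Copycat and StablePair computationally. We are not aware of a different proof of EL's guarantees, or of an earlier ratio of 3 for Copycat on JR or FL.

## 2. General Model

Customers $U=\{1,\dots,N\}$ arrive in order, and $U_k=\{1,\dots,k\}$. Rejecting customer $k$ costs $r_k\ge0$, and $R(T)=\sum_{k\in T}r_k$. There is a finite set $\mathcal Q$ of production options. For nonempty $Q\subseteq\mathcal Q$, let $P(Q,T)$ be the minimum cost of serving $T$ using only $Q$, or $\infty$ if this is impossible. It is nondecreasing in $T$, and $P(Q,\emptyset)=0$. We write $P(T)=P(\mathcal Q,T)$.

An online algorithm that accepts $\mathcal A$ and rejects $\mathcal R=U\setminus\mathcal A$ pays $C(U)=P(\mathcal A)+R(\mathcal R)$. The offline optimum for a set $X$ of customers is
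$$C^*(X)=\min_{A\subseteq X}\;P(A)+R(X\setminus A).$$
The algorithm is *$\beta$-competitive* if $C(U)\le\beta\, C^*(U)$ on every input.

Let $\mathcal A_k^*$ be any optimal accepted set for $U_k$. Let $\mathcal A^*$ be an inclusion-maximal optimal accepted set for $U$, and let $\mathcal R^*=U\setminus\mathcal A^*$.

### 2.1. Model Applications

In a **submodular** problem there is one option, the costs $r_k$ are arbitrary, and $P(S)+P(T)\ge P(S\cup T)+P(S\cap T)$ for all $S,T$. In the other problems, customer $k$ has a demand $d_k>0$, and $r_k=rd_k$ for a common $r>0$.

In **JR**, the options are order dates, and customer $k$ has an item $i_k$ and a due date $t_k$. An order costs $K_0\ge0$, plus $K_i\ge0$ for each item $i$ it includes. Customer $k$ can be served by an order at a date $q\le t_k$ that includes $i_k$, at a holding cost $h>0$ per unit and period. We measure time in units of $r/h$ periods. The holding cost is then $r_k\,c(q,k)$, where $c(q,k)=t_k-q$. **ELS** is the case of one item with $K_1=0$.

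In **FL**, the options are facilities with nonnegative opening costs, and service costs per unit form a metric. We measure distance in units of $r$. Serving $k$ from an open facility $q$ then costs $r_k\,c(q,k)$ for a metric $c$. We regard FL as having one item, with $K_1=0$.

In these three problems, a *plan* specifies the options opened, the items they include, and the option serving each customer.

## 3. Algorithms

### 3.1. Copycat and StablePair Algorithms

A pair $(Q,T)$ is *stable* if accepting all of $T$ is optimal when the only customers are $T$ and the only options are $Q$. Equivalently, $P(Q,T)$ is finite and
$$P(Q,T)-P(Q,T\setminus S)\le R(S)\qquad\text{for all }S\subseteq T.\tag{1}$$
By optimality, $(\mathcal Q,\mathcal A_k^*)$ and $(\mathcal Q,\mathcal A^*)$ are stable.

> **Copycat** accepts $k$ exactly when $k\in\mathcal A_k^*$.
>
> **StablePair** accepts $k$ exactly when some stable pair $(Q,T)$ has $k\in T\subseteq U_k$.

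Fix either algorithm. It accepts $k$ whenever $k\in\mathcal A_k^*$, and every accepted $k$ has a stable pair $(Q_k,T_k)$ with $k\in T_k\subseteq U_k$. These two properties are all that we use. We call $(Q_k,T_k)$ the *witness* of $k$, and we choose it to be $(\mathcal Q,\mathcal A_k^*)$ when $k\in\mathcal A_k^*$. Define
$$m_k=P(Q_k,T_k)-P(Q_k,T_k\setminus\{k\}),\qquad M=\sum_{k\in\mathcal A}m_k.$$
Monotonicity and (1) give $0\le m_k\le r_k$.

### 3.2. Bounding Rejection and Marginal Costs

**Lemma 1.** *For either algorithm, $R(\mathcal R)+M\le C^*(U)$.*

*Proof.* Charge $r_k$ to a rejected customer $k$ and $m_k$ to an accepted one. Deleting $k$ from the optimal solution for $U_k$ leaves a solution for $U_{k-1}$. If $k\in\mathcal A_k^*$, the deletion saves $m_k$, which is the charge of $k$. Otherwise it saves $r_k$, which is at least the charge of $k$. Each charge is thus at most $C^*(U_k)-C^*(U_{k-1})$, and the sum telescopes. $\square$

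A ratio of 3 therefore follows once we show that $P(\mathcal A)\le M+2C^*(U)$.

### 3.3. Witnesses

Consider ELS, JR or FL. Fix an optimal plan for $\mathcal A^*$, and let $s_j$ be the option that serves $j\in\mathcal A^*$. For each $k\in\mathcal A$, fix an optimal plan for its witness. In that plan, let

- $q_k$ be the option that serves $k$;
- $B_k$ be the set of customers served from $q_k$;
- $W_k$ be the set of customers in $B_k$ with item $i_k$.

Thus $k\in W_k\subseteq B_k$.

**Lemma 2.** *In ELS, JR and FL, the following hold for every $k\in\mathcal A$.*

*(a) $r_k\,c(q_k,k)\le m_k$. Also, $c(q_k,j)\le1$ for $j\in B_k$, and $c(s_j,j)\le1$ for $j\in\mathcal A^*$.*

*(b) $K_{i_k}+\sum_{j\in W_k}r_j\,c(q_k,j)\le R(W_k)$.*

*(c) $B_k$ intersects $\mathcal A^*$.*

*Proof.* Take an optimal plan for a stable pair $(Q,T)$. Removing a set $S$ of customers, along with the setups that only they use, saves at most $P(Q,T)-P(Q,T\setminus S)\le R(S)$. Taking $S$ to be one customer of $(Q_k,T_k)$ or $(\mathcal Q,\mathcal A^*)$ gives (a). Taking $S=W_k$ gives (b). Taking $S=B_k$ shows that $B_k$ can be served at cost at most $R(B_k)$. If $B_k$ were disjoint from $\mathcal A^*$, then $\mathcal A^*\cup B_k$ would also be optimal, contrary to maximality. $\square$

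## 4. Submodular Cost Problems with Online Customer Selection

Here the production bound is EL's exchange argument, which we include for completeness.

**Lemma 3.** *In a submodular problem, $\mathcal A\subseteq\mathcal A^*$.*

*Proof.* Let $k\in\mathcal A$. Submodularity and (1) give
$$P(\mathcal A^*\cup T_k)-P(\mathcal A^*)\le P(T_k)-P(T_k\cap\mathcal A^*)\le R(T_k\setminus\mathcal A^*).$$
So $\mathcal A^*\cup T_k$ is optimal, and maximality gives $k\in T_k\subseteq\mathcal A^*$. $\square$

Hence $P(\mathcal A)\le C^*(U)$, and Lemma 1 yields the first result.

**Theorem 1.** *Copycat and StablePair are 2-competitive for nondecreasing submodular production costs.*

## 5. Lot Sizing and Joint Replenishment Problems with Online Customer Selection

### 5.1. Bounding Production Costs

**Lemma 4.** *In JR, and hence in ELS, $P(\mathcal A)\le M+2C^*(U)$.*

*Proof.* We build a plan that serves a superset of $\mathcal A$.

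*Double the optimal plan.* Serve $\mathcal A^*$ by its optimal plan. Copy each order, with its items, from its date $s$ to the earliest date of $\mathcal Q$ that is at least $s-1$. The cost so far is at most $2P(\mathcal A^*)$. For every $k\in\mathcal A$,
$$\text{if }j\in B_k\cap\mathcal A^*,\text{ then item }i_j\text{ is ordered in }[q_k-1,\,q_k].\tag{2}$$
Indeed, $s_j$ and $q_k$ both lie in $[t_j-1,t_j]$ by Lemma 2(a). If $s_j\le q_k$, use the order at $s_j$. Otherwise use its copy, which lies in $[s_j-1,q_k]$.

*Pack greedily.* Scan $\mathcal A$ in nondecreasing order of $q_k$. Call $k$ a *leader* if $W_k$ is disjoint from $\mathcal A^*$ and from $W_l$ for every earlier leader $l$. For each leader $k$, Lemma 2(c) and (2) provide an order in $[q_k-1,q_k]$. Add item $i_k$ to it and serve $W_k$ from it. By Lemma 2(b), this costs at most
$$K_{i_k}+\sum_{j\in W_k}r_j\big(c(q_k,j)+1\big)\le2R(W_k).$$

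*Serve the rest.* A customer $k\in\mathcal A$ that is still unserved is not a leader, so $W_k$ contains a customer $j$ from $\mathcal A^*$ or from $W_l$ for an earlier leader $l$. In the first case, (2) gives an order of item $i_k$ in $[q_k-1,q_k]$. In the second, $i_l=i_k$ and $q_l\le q_k\le t_j\le q_l+1$, so the order serving $W_l$ lies in $[q_k-2,q_k]$. Either way, $k$ can be served at cost at most $r_k(c(q_k,k)+2)\le m_k+2r_k$.

The leaders' sets and the remaining customers are disjoint and lie in $\mathcal R^*$. The total cost is therefore at most $2P(\mathcal A^*)+2R(\mathcal R^*)+M$. $\square$

Adding Lemmas 1 and 4 gives the central result.

**Theorem 2.** *Copycat and StablePair are 3-competitive for ELS and JR with time-invariant setup costs and common per unit rejection and holding costs.*

EL's Example 8 is a family of ELS instances on which the ratio of both algorithms tends to 3. The constant is therefore exact for both algorithms on both problems.

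### 5.2. Including Item-Specific Costs

Suppose that item $i$ has its own per unit costs $r^i,h^i>0$. Let $L_i=r^i/h^i$, $\Delta=\max_iL_i$ and $\rho=\Delta/\min_iL_i$. EL's Theorem 10 gives the ratios $3+\rho$ for Copycat and $2+\rho$ for StablePair.

**Theorem 3.** *Copycat and StablePair are $(2+\rho)$-competitive for JR with item-specific per unit rejection and holding costs.*

*Proof.* Measure time in periods and put $c(q,j)=(t_j-q)/L_{i_j}$. Lemmas 1 and 2 hold unchanged. In the proof of Lemma 4, copy each order to the earliest date that is at least $s-\Delta$, so that (2) holds with $[q_k-\Delta,q_k]$. A leader's set now costs at most $(1+\rho)R(W_k)$. A remaining customer $k$ finds its item in $[q_k-L_{i_k}-\Delta,\,q_k]$ and costs at most $m_k+(1+\rho)r_k$. Since $\rho\ge1$, we get $P(\mathcal A)\le M+(1+\rho)C^*(U)$. Now add Lemma 1. $\square$

## 6. Facility Location Problem with Online Customer Selection

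### 6.1. Bounding Production Costs

**Lemma 5.** *In FL, $P(\mathcal A)\le M+2C^*(U)$.*

*Proof.* Serve $\mathcal A^*$ by its optimal plan. For $k\in\mathcal A\cap\mathcal R^*$, choose $j\in B_k\cap\mathcal A^*$ by Lemma 2(c) and serve $k$ from $s_j$. The triangle inequality gives
$$c(s_j,k)\le c(s_j,j)+c(q_k,j)+c(q_k,k).\tag{3}$$
By Lemma 2(a), serving $k$ costs at most $2r_k+m_k$. The total is at most $P(\mathcal A^*)+2R(\mathcal R^*)+M$. $\square$

Adding Lemmas 1 and 5 gives the last entry of the table.

**Theorem 4.** *Copycat and StablePair are 3-competitive for metric FL with a common per unit rejection cost.*

### 6.2. Improving Bounds via Scaling

Lemma 1 also recovers EL's Theorem 12.

**Theorem 5.** *For metric FL with a common per unit rejection cost, StablePair run with rejection costs $\alpha r_k$, where $\alpha=1/\sqrt2$, is $(1+\sqrt2)$-competitive for the true costs.*

*Proof.* Let $X=\mathcal R\cap\mathcal A^*$. On the subsequence $X$ alone, the algorithm still rejects everyone, since no new stable pairs become available. Lemma 1, applied to $X$ with the scaled costs, gives $\alpha R(X)\le P(X)\le P(\mathcal A^*)$.

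Each witness is stable for the scaled costs, and hence for the true costs. So Lemma 2 applies, and its proof now gives $c(q_k,j)\le\alpha$ for $j\in B_k$. By (3), $P(\mathcal A)\le P(\mathcal A^*)+(1+2\alpha)R(\mathcal A\cap\mathcal R^*)$. Therefore
$$C(U)\le\Big(1+\frac1\alpha\Big)P(\mathcal A^*)+R(\mathcal R\cap\mathcal R^*)+(1+2\alpha)R(\mathcal A\cap\mathcal R^*)\le(1+\sqrt2)\,C^*(U).\qquad\square$$
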